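# Weight-constrained Sparse Neural Trees and the Curse of Dimensionality

Claude

*Autonomous unpublished manuscript*

**Abstract** A sparse neural tree is a network with two hidden layers, wired by a decision tree and then retrained. We ask whether it shares the ability of deep networks to escape the curse of dimensionality on hierarchical models. Under the weight constraint used in its consistency theory, it does not. We study functions $g(x^\top Ax)$ in $L_2([0,1]^p)$, with $p$ and $A$ fixed. Their difficulty is governed by the least rank $r$ obtainable by changing the diagonal of $A$. Suppose that the interaction graph of $A$ is a forest, that $r\ge2$, and that the second-layer slope lies between the logarithm and a fixed power of the number of leaves. Then approximating $\cos(\lambda x^\top Ax)$ within $1/4$ takes $\lambda^{r/2}$ leaves, up to a logarithmic factor. For other graphs we determine the exponent within a factor of three. For smoothness below $(p-1)/2$ and a large fixed bound on the second-layer inputs, functions of $\sum_i(x_{i+1}-x_i)^2$ need the same order of output weight as the hardest Hölder functions of $p$ variables. For known $A$ and smoothness at most one, allowing splits on differences of two features restores the univariate regression rate.

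**Keywords** Neural trees · Curse of dimensionality · Lower bounds · Minimum rank · Zero forcing

## 1 Introduction

A decision tree can be rewritten as a network with one neuron for each split and one for each leaf [18][5]. Smoothing the activations and retraining the weights gives a model that is richer than the tree but keeps its connections. Biau, Scornet and Welbl [3] studied the consistency of such networks. Chakraborty [6] calls them near-optimal sparse neural trees (NSNT) and states the rate $n^{-2\delta/(2\delta+2p)}$, up to logarithms, for $\delta$-Hölder regression functions of $p$ features. Both works bound the second-layer and output weights by a multiple of the number of leaves.

Some deterioration with $p$ is unavoidable over a whole Hölder ball [19]. However, one motivation given in [6] is the theorem of Bauer and Kohler [2] that deep networks avoid it on hierarchical interaction models; see [14] for norm-constrained networks. It is natural to hope that NSNT does the same. Ordinary trees fail already on additive models [20], but retraining removes that obstacle. Likewise, the radial functions that defeat one hidden layer [10] are easy for a neural tree.

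The aim of this work is to *determine how much hierarchical structure can improve the rate of a neural tree*. We consider $m(x)=g(x^\top Ax)$. This is a hierarchical model of order one in the sense of [2], and it has been used to separate one hidden layer from two [17]. Our main example is the chain

$$Q_{\rm ch}(x)=\sum_{i=1}^{p-1}(x_{i+1}-x_i)^2 .$$

Take a uniform design, $\delta<(p-1)/2$, and the restrictions of [6] on weights and slopes. We exhibit one $\delta$-smooth function $g(Q_{\rm ch})$ on which every neural tree with $k\le n$ leaves has squared error at least $k^{-4\delta/(p-1-2\delta)}$, up to powers of $\log n$. This holds however the tree is grown and trained. For $\delta\le1$ and second-layer slope at least $\log k$, a designed tree achieves $k^{-4\delta/(p+1)}$. The two exponents are therefore asymptotically equal for large $p$. Both are cases of bounds for general $A$, in which the minimum rank plays the role of the dimension.

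The closest earlier lower bounds use functions of an inner product [12][8]. The correlation argument of [12] divides the variables into two groups. It extends to neural trees, but detects at most $p/2$ dimensions, whereas we reach $p-1$. Our estimate for the chain is a continuous form of the construction of Bohnenblust and Hille [4]; see [7] for oscillatory integrals of this kind. We extend it to all graphs through zero forcing [1], by a mechanism that parallels flows in measurement-based quantum computation [9]. The upper bounds use equality tests multiplied by simple functions, as in the spiky matrices of [13]. To our knowledge, the resulting bounds for neural trees and their link with minimum rank are new.

## 2 Formulation of the Problem

### 2.1 Background: Sparse Neural Trees

Consider a binary tree whose internal nodes $u$ carry feature indices $i(u)$. Write $u\to\ell$ when $u$ is an ancestor of the leaf $\ell$. For slopes $\beta_1,\beta_2>0$, the associated networks are

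$$f(x)=b_{\rm out}+\sum_\ell w_\ell\tanh\Big(\beta_2\Big[b_\ell+\sum_{u\to\ell}B_{u\ell}\tanh\big(\beta_1(\alpha_ux_{i(u)}+\alpha_u')\big)\Big]\Big). \tag{1}$$

The constraint in [6, Eq. (5)] is, for a fixed $c_1>0$,

$$\max_{u,\ell}|B_{u\ell}|+\max_\ell|b_\ell|+\sum_\ell|w_\ell|+|b_{\rm out}|\le c_1k. \tag{2}$$

For $k\ge2$, let $\mathscr F_k$ contain all functions (1) satisfying (2), over *all* trees with at most $k$ leaves. The approximation theorem of [6] requires $\beta_2\ge\log k$ for large $n$, and its rate theorem requires $\beta_2\le n$.

Our lower bounds hold for a larger class. For $V\ge1$ and $0<\Gamma\le\infty$, let $\mathscr N(V,\Gamma)$ consist of the finite sums

$$b+\sum_\ell w_\ell\tanh\Big(\sum_{i=1}^ps_{\ell i}(x_i)\Big),\qquad |b|+\sum_\ell|w_\ell|\le V,\quad \max_\ell\sum_i\|s_{\ell i}\|_\infty\le\Gamma,$$

with arbitrary bounded measurable $s_{\ell i}$. This class is convex, and

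$$\mathscr F_k\subset\mathscr N(1+c_1k,\ c_1\beta_2k^2). \tag{3}$$

### 2.2 Functions of a Quadratic Form

Fix $p\ge2$ and a real symmetric $p\times p$ matrix $A$, and put $Q(x)=x^\top Ax$. For $\delta>0$, let $\mathscr H^\delta$ be the unit Hölder ball. Its members have derivatives of orders $0,\dots,\lceil\delta\rceil-1$ bounded by one. Those of the highest order are Hölder with exponent $\delta-\lceil\delta\rceil+1$ and constant one. Set

$$\mathscr M_A^\delta=\{g\circ Q:\ g\in\mathscr H^\delta(\mathbb R)\},\qquad \mathcal E(\mathscr M,\mathscr F)=\sup_{m\in\mathscr M}\inf_{f\in\mathscr F}\|f-m\|.$$

Here $\|\cdot\|$ is the norm of $L_2([0,1]^p)$, and unmarked integrals are over this cube. Positive constants $c,C$ may depend on $p,A,\delta,c_1$ and may change between lines.

The *interaction graph* of $A$ joins $i\ne j$ when $A_{ij}\ne0$. Colour some vertices blue and the rest white. A blue vertex with exactly one white neighbour may *force* that neighbour to become blue. The *zero forcing number* $Z$ is the least number of initially blue vertices from which all vertices can be made blue.

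**Definition 1** Let $\rho$ be the largest order of a nonsingular submatrix $A_{IJ}$ with $I\cap J=\emptyset$. Define

$$r=\max\{p-Z,\rho\},\qquad r^*=\min\{\operatorname{rank}(A-D):D\text{ diagonal}\}.$$

**Lemma 1 (Comparison of ranks)** *We have $r^*/3\le r\le r^*$. If the interaction graph is a forest, then $r=r^*$.*

*Proof* Changing the diagonal does not affect $A_{IJ}$, so $\rho\le r^*$. A null vector of $A-D$ that vanishes on the blue vertices also vanishes on any vertex they force. Hence the nullity is at most $Z$, and $p-Z\le r^*$.

The reverse bound is a standard argument with minors; compare [15]. Take a nonsingular $A_{IJ}$ of order $\rho$ with $I\cap J=\emptyset$, and let $R$ be the complement of $I\cup J$. By maximality,

$$A_{ij}=A_{iJ}A_{IJ}^{-1}A_{Ij}\qquad\text{for distinct }i,j\in R.$$

Change the diagonal so that this also holds for $i=j\in R$. The submatrix with rows $I\cup R$ and columns $J\cup R$ now has rank $\rho$. Restoring $\rho$ rows and $\rho$ columns gives $r^*\le3\rho$.

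For every tree there is a symmetric matrix with that interaction graph and nullity $Z$ [1]. Direct sums give the same statement for forests. On a forest, a nonsingular diagonal congruence can give the edges any prescribed nonzero values: choose the scale factors outwards from a root of each component. Thus $r^*\le p-Z$. ∎

For $Q_{\rm ch}$ the graph is a path, which is forced from one end. Hence $r=r^*=p-1$.

## 3 Approximation Error of the NSNT Model

We first show that $e^{\mathrm i\lambda Q}$ is almost orthogonal to every product of univariate functions. We then deduce the same for every second-layer neuron.

**Lemma 2 (Products)** *For real $\lambda\ne0$ and complex measurable $f_1,\dots,f_p$ bounded by one,*

$$\Big|\int e^{\mathrm i\lambda Q(x)}\prod_if_i(x_i)\,dx\Big|\le C|\lambda|^{-r/2}. \tag{4}$$

*Proof* Absorb the diagonal of $A$ into the $f_i$. Fix a forcing sequence $v_t\to w_t$, $t=1,\dots,p-Z$. The $v_t$ are distinct. Put $R_t=\{v_1,\dots,v_t\}$, and let $S_t$ be the set of vertices outside $R_t$ that are blue after step $t$. Define

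$$F_t=\int\prod_{v\in R_t}f_v(x_v)\ \exp\Big(2\mathrm i\lambda\sum_{\substack{u<v\\ \{u,v\}\cap R_t\ne\emptyset}}A_{uv}x_ux_v\Big)\,dx_{R_t},\qquad F_0=1.$$

All neighbours of $R_t$ are blue after step $t$, so $F_t$ depends only on $x_{S_t}$. Write $v=v_t$ and $w=w_t$. Then $S_t=(S_{t-1}\setminus\{v\})\cup\{w\}$. Since $w$ was the only white neighbour of $v$,

$$F_t=\int_0^1e^{2\mathrm i\lambda A_{vw}x_vx_w}\Big[f_v(x_v)\,F_{t-1}\prod_{u\in S_{t-1}\setminus\{v\}}e^{2\mathrm i\lambda A_{uv}x_ux_v}\Big]dx_v .$$

The bracket does not depend on $x_w$, and its modulus is at most $|F_{t-1}|$. Plancherel's theorem in $x_v$ gives

$$\|F_t\|\le\sqrt{\pi/|\lambda A_{vw}|}\ \|F_{t-1}\|.$$

The integral in (4) equals the integral of $F_{p-Z}$ times a function bounded by one. It is therefore at most $C|\lambda|^{-(p-Z)/2}$ in modulus.

Next take $I,J$ as in Definition 1 and fix the remaining variables. The integrand becomes $\phi(x_I)\psi(x_J)\exp(2\mathrm i\lambda x_I^\top A_{IJ}x_J)$, with $|\phi|,|\psi|\le1$. Plancherel's theorem in $\mathbb R^\rho$ bounds its integral by $C|\lambda|^{-\rho/2}$. One of these two bounds is (4). ∎

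**Lemma 3 (Neurons)** *Let $S(x)=\sum_is_i(x_i)$ with bounded measurable $s_i$ and $\sum_i\|s_i\|_\infty\le\Gamma$. For $\lambda\ge1$,*

$$\Big|\int e^{\mathrm i\lambda Q}\tanh S\Big|\le C\lambda^{-r/2}\min\{\log(2+\Gamma),\lambda\}.$$

*Proof* For $t>0$, both $e^{\mathrm itS}$ and $e^{-\mathrm itS}$ are products. Telescoping their difference gives

$$\sin(tS)=\sum_i\sin(ts_i)\prod_{j<i}e^{\mathrm its_j}\prod_{j>i}e^{-\mathrm its_j}.$$

Applying (4) to these two representations shows that $|\int e^{\mathrm i\lambda Q}\sin(tS)|\le C\lambda^{-r/2}\min\{1,t\Gamma\}$. The first bound now follows from

$$\tanh u=\int_0^\infty\frac{\sin(tu)}{\sinh(\pi t/2)}\,dt,\qquad \int_0^\infty\frac{\min\{1,t\Gamma\}}{\sinh(\pi t/2)}\,dt\le C\log(2+\Gamma).$$

For the second bound we pass to finite grids, where large weights are unnecessary. Let $M=\lceil C_0\lambda\rceil$, with $C_0$ a large constant. For $y\in[0,1)^p$, put $G_y=(\{0,\dots,M-1\}^p+y)/M$. Let $\Theta_y$ be the supremum of the left side of (4) over the $f_i$, with the integral replaced by the average over $G_y$.

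Extend functions given on this grid to be constant on the cells of side $1/M$. For a grid point $x$ and a point $x+t$ in its cell,

$$e^{\mathrm i\lambda Q(x+t)}=e^{\mathrm i\lambda Q(x)}\,e^{\mathrm i\lambda Q(t)}\prod_ie^{2\mathrm i\lambda(At)_ix_i}.$$

Each of the last $p+1$ factors has modulus one, depends on at most one $x_i$, and is within $C\lambda/M$ of one. Remove these factors one at a time and average over $t$. The integral and the grid average then differ by at most $C(p+1)(\lambda/M)\Theta_y\le\Theta_y/2$. By (4), $\Theta_y\le C\lambda^{-r/2}$. Consequently the first bound also holds for grid averages.

Let $\tau(u)=2\cdot\mathbb 1_{u\ge0}-1$. The function $\tanh S$ is an average of functions $\theta=\tau(S-a)$, $a\in\mathbb R$. To each of them we apply the classical bound on threshold weights [16]. The system

$$\theta(x)\sum_is_i'(x_i)\ge1\qquad(x\in G_y)$$

in $pM$ unknowns is feasible, as one sees by lowering $a$ slightly and rescaling. By Cramer's rule, a minimal face of its solution set contains a point whose nonzero coordinates are ratios of integer determinants of order at most $pM$. Each row in these determinants has at most $p+1$ nonzero entries, all equal to $\pm1$. Hadamard's inequality gives $|s_i'|\le(p+1)^{pM/2}$.

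On $G_y$, the function $\theta$ is within $2e^{-2M}$ of $\tanh(M\sum_is_i')$. For this neuron we may take $\log(2+\Gamma)\le CM$. The grid average of $e^{\mathrm i\lambda Q}\theta$ is therefore at most $C\lambda^{1-r/2}$ in modulus. Averaging over $a$ and $y$ completes the proof. ∎

**Theorem 1 (Lower bounds)** *Assume $r\ge1$, and write $U=V\log(2+\Gamma)$.*

*(a) If $\lambda\ge1$ and some $f\in\mathscr N(V,\Gamma)$ satisfies $\|f-\cos(\lambda Q)\|\le1/4$, then $U\ge c\lambda^{r/2}$ and $V\ge c\lambda^{r/2-1}$.*

*(b) If $\delta<r/2$ and $\Gamma<\infty$, then*

$$\mathcal E\big(\mathscr M_A^\delta,\mathscr N(V,\Gamma)\big)\ge c\,U^{-2\delta/(r-2\delta)}.$$

*If $\delta<r/2-1$, then $\mathcal E\big(\mathscr M_A^\delta,\mathscr N(V,\infty)\big)\ge c\,V^{-2\delta/(r-2-2\delta)}$.*

*(c) If $\delta<r/2$, there is a single $m^*\in\mathscr M_A^\delta$ such that, for all $V\ge1$, $\Gamma<\infty$ and $f\in\mathscr N(V,\Gamma)$,*

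$$\|f-m^*\|\ge c\,U^{-2\delta/(r-2\delta)}\big(\log(2+U)\big)^{-C}.$$

*Proof* Let $g(t)=\sum_la_l\cos(\lambda_lt)$, with $\sum_l|a_l|\le1$, $\lambda_1\ge1$ and $\lambda_{l+1}\ge2\lambda_l$. Expand $g(Q)e^{\mathrm i\lambda_jQ}$ into exponentials in $Q$. One term is the constant $a_j/2$, and every other frequency has modulus at least $\lambda_j/2$.

Apply (4), with all $f_i=1$, to those other terms and to the output offset of $f$. Apply Lemma 3 to the neurons of $f$. Since $V\ge1$, we obtain

$$\|f-g(Q)\|\ge\Big|\int\big(g(Q)-f\big)e^{\mathrm i\lambda_jQ}\Big|\ge\frac{|a_j|}2-C\lambda_j^{-r/2}\min\{U,V\lambda_j\}. \tag{5}$$

Taking $g(t)=\cos(\lambda t)$ proves (a).

For (b), take $g(t)=c\lambda^{-\delta}\cos(\lambda t)$, which belongs to $\mathscr H^\delta(\mathbb R)$ for small $c$. Choose $\lambda^{r/2-\delta}=C'U$ for the first claim and $\lambda^{r/2-1-\delta}=C'V$ for the second. If $C'$ is large, the right side of (5) is at least $c\lambda^{-\delta}/4$.

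For (c), let $m^*=g^*(Q)$, where

$$g^*(t)=c\sum_{j\ge1}j^{-2}2^{-j\delta}\cos(2^jt)\in\mathscr H^\delta(\mathbb R).$$

Choose the least $j$ with $j^{-2}2^{j(r/2-\delta)}\ge C'U$. Then $j\le C\log(2+U)$ and $2^{j(r/2-\delta)}\le CUj^2$. By (5), the error is at least $cj^{-2}2^{-j\delta}/4$, which gives the claim. ∎

The constructions rest on a partition of the cube into $O(N^{r^*})$ sets. On each set, $Q$ is additive up to an error $O(N^{-2})$. Membership in each set is also decided by an additive function, so a single neuron can handle both tasks.

Call $T(x)=\sum_it_i(x_i)$ an *$N$-staircase* if each $t_i$ is integer valued and constant on the intervals $[aN^{-2},(a+1)N^{-2})$, $a\in\mathbb Z$.

**Lemma 4 (Realization)** *Let $K\ge N^2$ and $F=\sum_{l=1}^Kw_l\tau(T_l)$. Suppose that $|w_l|\le1$ and that each $T_l$ is an $N$-staircase with summands bounded by $K$. If $k\ge CK$ and $\beta_2\ge\log k$, then some $f\in\mathscr F_k$ has $\|f-F\|\le1/k$.*

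*Proof* Use a tree whose $k-1$ internal nodes form a path. Assign to its first $p(N^2-1)$ nodes all the pairs $(i(u),z_u)$ of a feature and an interior grid point. At least $K$ leaves lie below all these nodes. Almost everywhere,

$$2T_l(x)+1=b_l+\sum_uB_{ul}\,\tau(x_{i(u)}-z_u),\qquad |B_{ul}|\le2K,\quad|b_l|\le2pK+1.$$

Give the $l$th such leaf these weights and the output weight $w_l$. Set all other second-layer and output weights to zero. Constraint (2) holds for large $C$.

Since $2T_l+1$ is odd, $|\tanh(\beta_2(2T_l+1))-\tau(T_l)|\le2k^{-2}$. The total error from this replacement is at most $2K/k^2\le1/(2k)$. Finally replace $\tau(x_{i(u)}-z_u)$ by $\tanh(\beta_1\alpha(x_{i(u)}-z_u))$. The weight $\alpha$ is unconstrained, and the additional error tends to zero as $\alpha\to\infty$ by dominated convergence. ∎

**Theorem 2 (Upper bounds)** *Let $\beta_1>0$ and $\beta_2\ge\log k$.*

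*(a) If $\lambda\ge1$ and $k\ge C(\lambda^{r^*/2}+\lambda)$, then some $f\in\mathscr F_k$ has $\|f-\cos(\lambda Q)\|\le1/4$.*

*(b) If $\delta\le1$, then $\mathcal E(\mathscr M_A^\delta,\mathscr F_k)\le Ck^{-2\delta/(r^*+2)}$.*

*Proof* By the definition of $r^*$, we can write

$$Q(x)=\sum_id_ix_i^2+\sum_{j=1}^{r^*}\varepsilon_jL_j(x)^2,\qquad \varepsilon_j=\pm1,\quad L_j(x)=\sum_il_{ji}x_i.$$

Let $\bar x$ be $x$ rounded down to the grid of spacing $N^{-2}$. Define the staircases $n_j(x)=\sum_i\lfloor Nl_{ji}\bar x_i\rfloor$. They satisfy $|n_j|\le C_0N$ for an integer constant $C_0$, and $|L_j(\bar x)-n_j(x)/N|\le p/N$. For each integer vector $v\in[-C_0N,C_0N]^{r^*}$, put

$$J_v=\sum_j(2C_0N+1)^{j-1}(n_j-v_j),$$

$$Q_v(x)=\sum_id_i\bar x_i^2+\sum_j\varepsilon_j\Big(\frac{2v_j}NL_j(\bar x)-\frac{v_j^2}{N^2}\Big).$$

The staircase $J_v$ vanishes exactly when $n_j=v_j$ for all $j$. Thus the sets $E_v=\{J_v=0\}$ partition the cube. On $E_v$,

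$$|Q(x)-Q_v(x)|\le|Q(x)-Q(\bar x)|+\sum_j\big(L_j(\bar x)-v_j/N\big)^2\le CN^{-2}. \tag{6}$$

Moreover, $Q_v(x)=\sum_iq_{vi}(\bar x_i)$, where $|q_{vi}|\le C_1$ for an integer constant $C_1$.

Suppose that $S_v$ is a staircase with nonnegative summands and values in $\{0,\dots,H-1\}$. Let $\phi:\mathbb Z\to[-1,1]$ vanish outside this range. Then

$$\mathbb 1_{E_v}\phi(S_v)=\phi(HJ_v+S_v)=\sum_{h=0}^H\frac{\phi(h)-\phi(h-1)}2\,\tau(HJ_v+S_v-h). \tag{7}$$

Hence Lemma 4 applies to $F=\sum_v\mathbb 1_{E_v}\phi(S_v)$ with $K\le C(HN^{r^*}+N^2)$.

For (a), choose an integer $H_0$, put $H=pH_0$, and take

$$S_v=\sum_i\Big(\Big\lfloor\frac{H_0\lambda q_{vi}(\bar x_i)}{2\pi}\Big\rfloor\bmod H_0\Big),\qquad\phi(h)=\cos\frac{2\pi h}{H_0}\quad(0\le h<H).$$

By (6), $|F-\cos(\lambda Q)|\le2\pi p/H_0+C\lambda N^{-2}$. This is at most $1/8$ for a large constant $H_0$ and $N=\lceil C'\sqrt\lambda\rceil$. Lemma 4 adds at most $1/k\le1/8$.

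For (b), put $H=2pC_1N^2+1$ and take

$$S_v=\sum_i\big\lfloor N^2(q_{vi}(\bar x_i)+C_1)\big\rfloor,\qquad\phi(h)=g(hN^{-2}-pC_1)\quad(0\le h<H).$$

Then $|F-g(Q)|\le CN^{-2\delta}$ and $K\le CN^{r^*+2}$. Choose $N=\lfloor ck^{1/(r^*+2)}\rfloor$. The extra error $1/k$ is at most $k^{-2\delta/(r^*+2)}$. Bounded values of $k$ are covered by $f=0$. ∎

**Corollary 1 (Number of leaves)** *Assume $r^*\ge2$ and $\log k\le\beta_2\le k^\kappa$ for a fixed $\kappa$. For $\lambda\ge2$, let $k(\lambda)$ be the least $k$ for which $\mathscr F_k$ approximates $\cos(\lambda Q)$ within $1/4$. Then, with $c$ depending also on $\kappa$,*

$$c\,\lambda^{r/2}/\log\lambda\ \le\ k(\lambda)\ \le\ C\lambda^{r^*/2}.$$

*The exponents coincide when the interaction graph is a forest, and always agree within a factor of three.*

*Proof* By (3) and Theorem 1(a), any such $k$ satisfies $k\log k\ge c\lambda^{r/2}$. Now use Theorem 2(a) and Lemma 1. ∎

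When the resource is the total output weight, the chain is as hard as any function of the same smoothness, with no logarithmic gap.

**Theorem 3 (The chain is a hardest case)** *Let $Q=Q_{\rm ch}$ and $0<\delta<(p-1)/2$. There is $\Gamma_0(p)$ such that, for each fixed finite $\Gamma\ge\Gamma_0$ and all $V\ge1$,*

$$\mathcal E\big(\mathscr M_A^\delta,\mathscr N(V,\Gamma)\big)\ \asymp\ \mathcal E\big(\mathscr H^\delta([0,1]^p),\mathscr N(V,\Gamma)\big)\ \asymp\ V^{-2\delta/(p-1-2\delta)}.$$

*The constants may depend on $\Gamma$. The upper bounds are attained by neural trees with sufficiently many leaves.*

*Proof* We have $\mathscr M_A^\delta\subset C\mathscr H^\delta([0,1]^p)$. In view of Theorem 1(b), it suffices to prove the upper bound for $m\in\mathscr H^\delta([0,1]^p)$.

We start with a classical estimate of the type used in [4]. Let $B$ be a real array indexed by $\{1,\dots,M\}^p$. Take independent random sign vectors $e_2,\dots,e_p$, and then choose the sign vector $e_1$ optimally. The iterated Khintchine inequality gives

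$$\max_{e_1,\dots,e_p}\langle B,e_1\otimes\dots\otimes e_p\rangle\ge2^{-(p-1)/2}\sum_a\|B(a,\cdot)\|_{\ell_2}\ge(2M)^{-(p-1)/2}\|B\|_{\ell_1}.$$

By duality, any array with entries in $[-1,1]$ is a linear combination of products of sign vectors with total absolute coefficient at most $(2M)^{(p-1)/2}$.

Let $P_j$ be the piecewise Taylor approximation of $m$, of degree $\lceil\delta\rceil-1$, on dyadic cubes of side $2^{-j}$. Put $P_{-1}=0$. Then $\|m-P_j\|_\infty\le C2^{-j\delta}$. On each cube, expand $P_j-P_{j-1}$ in monomials of the local coordinates, rescaled to $[0,1]$. Its coefficients are $O(2^{-j\delta})$. Apply the array decomposition to the coefficients of each monomial. This writes $P_J$ as a combination of products $\prod_if_i(x_i)$, with piecewise polynomial factors $|f_i|\le1$, whose total absolute coefficient is at most

$$C\sum_{j\le J}2^{j((p-1)/2-\delta)}\le C2^{J((p-1)/2-\delta)}.$$

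Each such product is a uniform limit of convex combinations of products of $\pm1$-valued step functions. A product of the latter kind equals $(-1)^S$, where the additive function $S\in\{0,\dots,p\}$ counts its negative factors.

The matrix $(\tau(h-l))_{h,l=0}^p$ is invertible. So is $(\tanh(\gamma(h-l+\frac12)))_{h,l=0}^p$ for a large constant $\gamma=\gamma(p)$. Thus $(-1)^S$ is a combination of $p+1$ neurons $\tanh(\gamma(S-l+\frac12))$ with coefficients depending only on $p$. We may take $\Gamma_0=\gamma(2p+1)$.

Realize the step functions on a path as in Lemma 4, and add leaves of weight zero until (2) holds. Smoothing all first-layer thresholds with one slope convolves each step function with a probability density, so its supremum norm does not increase. Finally choose the largest $J$ for which the total output weight $C2^{J((p-1)/2-\delta)}$ is at most $V$. The error is $O(2^{-J\delta})$, as required. Bounded values of $V$ are covered by $f=0$. ∎

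## 4 Analysis of the Attainable Rate

Let $(X_1,Y_1),\dots,(X_n,Y_n)$, $n\ge2$, be independent copies of $(X,Y)$, and let $m(x)=E[Y\mid X=x]$.

**Theorem 4 (Rate of convergence)** *Assume that $X$ is uniform on $[0,1]^p$, that $|Y|\le L$ for some $L\ge1$, and that $m\in\mathscr M_A^\delta$. Constants may also depend on $L$.*

*(a) Let $\delta<r/2$, $k\le n$ and $\beta_2\le n$, and let $m=m^*$ be as in Theorem 1(c). Every estimate $m_n$ with values in the convex hull of $\mathscr F_k$ satisfies, for every sample,*

$$\|m_n-m\|^2\ge c\,k^{-4\delta/(r-2\delta)}(\log n)^{-C}.$$

*(b) Let $\delta\le1$ and $\beta_2\ge\log k$, and let $A$ be known. Some estimate with values in $\mathscr F_k$ satisfies*

$$E\|m_n-m\|^2\le C\big(k^{-4\delta/(r^*+2)}+n^{-2\delta/(2\delta+1)}\big).$$

*(c) Under the assumptions of (b), suppose that splits may also use the differences $x_i-x_j$. Then a neural tree estimate satisfying (2), with $k\asymp n^{1/(2\delta+1)}$ leaves, has $E\|m_n-m\|^2\le Cn^{-2\delta/(2\delta+1)}$.*

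*Proof* Part (a) follows from (3), convexity and Theorem 1(c), since $U\le Ck\log n$.

For (c), note that

$$Q(x)=\sum_i\Big(\sum_jA_{ij}\Big)x_i^2-\sum_{i<j}A_{ij}(x_i-x_j)^2$$

is additive in the features $x_i$ and $(1+x_i-x_j)/2$. Round its summands as in the proof of Theorem 2(b). This gives one $N$-staircase $S$ in these features, with $H=O(N^2)$ values. On each level set of $S$, the function $m$ varies by at most $CN^{-2\delta}$.

Let $\tilde m_n$ average the responses on each level set, with value zero on sets containing no data. The usual bound for partitioning estimates [11, Chapter 4] is a constant times $H/n$, plus the largest squared oscillation of $m$ on a cell. Thus

$$E\|\tilde m_n-m\|^2\le C(N^2/n+N^{-4\delta}).$$

Take $N^2\asymp n^{1/(2\delta+1)}$. By (7) with $J_v=0$, the estimate $\tilde m_n$ has the form required in Lemma 4, with $K=O(N^2)$ and weights bounded by $L$. The proof of that lemma uses only that each feature has an atomless law, and the factor $L$ changes only its constant. It gives a neural tree with $k\asymp N^2$ leaves within $1/k$ of $\tilde m_n$. This proves (c).

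For (b), choose $m_n$ from a countable dense subset of $\mathscr F_k$, minimizing the distance to $\tilde m_n$ up to $1/n$. Then

$$\|m_n-m\|\le2\|\tilde m_n-m\|+\inf_{f\in\mathscr F_k}\|f-m\|+1/n,$$

and Theorem 2(b) applies. ∎

*Remark 1* The tree size chosen in [6] is $O(\sqrt n)$. For the chain with $\delta<(p-1)/2$, part (a) then excludes any rate faster than $n^{-2\delta/(p-1-2\delta)}$, up to logarithms. For large $p$, this is essentially Stone's rate for functions with no structure at all. The exponent stated in [6] can therefore improve on this model by a factor of at most $2+O(1/p)$ at that size, and at most $4+O(1/p)$ with $n$ leaves. For $\delta\le1$, part (b) attains both factors up to $O(1/p)$.

*Remark 2* Part (a) covers the convex hull. Averaging any number of neural trees, as in the independently trained forests of [3], does not avoid it.

## 5 Comparison on Example Models

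Table 1 applies Corollary 1 to several forms. A star is forced from all but one of its leaves, a matching from one end of each edge, and a square grid from one side. For almost every $A$ we have $\rho=\lfloor p/2\rfloor$. Subtracting an eigenvalue from the diagonal shows that $r^*\le p-1$ always.

**Table 1** Growth exponent in $\lambda$ of the number of leaves needed for $\cos(\lambda Q)$, for $p\ge4$ and slopes as in Corollary 1.

| Form $Q$ | Interaction graph | Exponent |
|---|---|---|
| $x_1(x_2+\dots+x_p)$ | star | $1$ |
| $\sum_jx_{2j-1}x_{2j}$, $p$ even | matching | $p/4$ |
| $Q_{\rm ch}$ | path | $(p-1)/2$ |
| $\sum_{i\sim j}(x_i-x_j)^2$ | square grid | between $(p-\sqrt p)/2$ and $(p-1)/2$ |
| almost every form | complete | between $\lfloor p/2\rfloor/2$ and $(p-1)/2$ |

The star and the path both have $p-1$ pairwise interactions. The first has an exponent independent of $p$, while the second has the largest possible exponent. The difficulty thus depends on how the interactions are arranged.

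## 6 Conclusions and Discussions

Under the usual weight constraint, sparse neural trees do not inherit the dimension-free rates of deep networks on hierarchical models. For functions of a quadratic form, their effective dimension is the minimum rank, in the precise sense of Corollary 1. The cause is the axis-aligned first layer, since splits on differences of two features remove the obstruction.

Several questions remain open. For Hölder links and forest graphs, our exponents in the number of leaves have denominators $r-2\delta$ and $r+2$, and we have not closed this gap. For general graphs a factor of up to three remains between $r$ and $r^*$. The lower bounds need control of the output weights, although the hidden weights may be arbitrary at the cost of replacing $r$ by $r-2$. Finally, the upper bounds use deep, designed trees, and we do not know whether CART finds trees that attain them.
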